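# Unwinding thick specimens: A speed limit for Accelerated Wirtinger Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how long Accelerated Wirtinger Flow (AWF) takes to recover, from the usual flat initial image, a specimen whose phase winds through many multiples of $2\pi$. We study smooth phase objects that vary along one axis and are scanned densely. When the specimen is $n$ pixels wide and its phase range is a small constant multiple of $n$, we prove that AWF recovers it with every momentum schedule in $[0,1]$. However, every such schedule needs at least order $n^{4/3}$ iterations, whereas the conditioning of the problem suggests order $n$. The cause is a cubic friction created by extrapolating a rotating complex number along a straight line. A constant momentum attains the exponent $4/3$, the published schedule needs at most $O(n^{5/3}\log n)$ iterations, and plain Wirtinger Flow needs at least order $n^2$. Extrapolating the logarithm of the image removes the friction and reduces the count to $O(n\log n)$.

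## 1 Introduction

Hard X-ray ptychography is attractive because it can look inside intact specimens, and such specimens are often optically thick. With the optical constants used by Xu et al. [1], silicon shifts the phase by about 0.4 radians per micrometer. A wedge that reaches a thickness of 100 micrometers therefore produces some 40 radians. Reconstruction nevertheless tends to start from the constant image, as it does in [1]. That guess is far from the answer, and its pixels must travel many times around the unit circle before they agree with the data.

Existing theory says little about this stage. Wirtinger Flow (WF) [2] and its momentum variants [3] have recovery guarantees for random measurements. For ptychography, Xu et al. proved that the gradient of the amplitude cost tends to zero along WF. They added Nesterov's momentum [4] to obtain AWF, whose convergence they did not establish. Later work gives convergence to critical points for stochastic versions of WF [5] and, for constant momentum below $1/2$, for the closely related fast Griffin–Lim algorithm [6, 7]. Guarantees of recovery from localized probes rely on spectral or synchronization steps, or on a nearby initial point [8, 9, 10]. Close to a minimizer satisfying the Polyak–Łojasiewicz inequality, Nesterov's method has its usual accelerated rate [11]. We know of no result showing that WF or AWF recovers a thick specimen from the flat image, or saying how much momentum helps on the way.

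In this paper we answer both questions for a deterministic class of thick specimens. Recovery holds for all momentum schedules, including adaptive restarts. If the phase range is of order $R\ge\sqrt n$, the best schedule takes order $(nR)^{2/3}$ iterations, up to a logarithm. A change in the extrapolation step, with no additional Fourier transforms, gives recovery in $O(n\log R)$ iterations.

Several ingredients have precedents. Reducing a system with a continuous symmetry to an equation for its phase is classical [12]. The viscosity in Nesterov's method was analyzed in [13], and our decay estimates use the perturbed energy method for damped waves [14]. Reconstructing the logarithm of the object appears in [15, 16], and extrapolation along geodesics is standard in Riemannian optimization [17].

## 2 Phase retrieval

### 2.1 Ptychographic measurements

We consider an object $f$ with $n$ pixels, extended periodically. A probe $p$ supported on $\{0,\dots,\ell-1\}$ is placed at every pixel, and the detector records $m$ frequencies:
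$$
[Af](x,\xi)=\frac1{\sqrt m}\sum_{j=0}^{\ell-1}p(j)f(x+j)e^{-ij\xi},\qquad \xi\in\frac{2\pi}{m}\{0,\dots,m-1\}.
$$
The data are $b=|Af_*|$, where $f_*$ is the specimen. We assume throughout that $\ell$ is even and that
$$
p(j)>0,\qquad \sum_jp(j)^2=1,\qquad \hat p(\xi):=\sum_jp(j)e^{-ij\xi}\ne0\quad\text{for all real }\xi. \tag{1}
$$
For $m\ge\ell$ we then have $A^HA=I$.

A truncated Gaussian $p(j)\propto e^{-\alpha(j-j_0)^2}$ satisfies (1) for all but at most $\ell-1$ values of its center $j_0$. Indeed, $\hat p$ can vanish only if $e^{2\alpha j_0}$ is the modulus of a root of $\sum_j e^{-\alpha j^2}\zeta^j$. The exactly symmetric truncation is one of the exceptions.

### 2.2 Thick specimens

Fix a smooth, nonconstant, 1-periodic real function $\phi$, and let
$$
f_*(x)=e^{i\psi(x)},\qquad \psi(x)=R\,\phi(x/n),\qquad \delta:=R/n. \tag{2}
$$
Thus $R$ measures the total phase variation and $\delta$ the variation per pixel. We require $\delta$ to be below a constant independent of $n$, so the number of phase wraps may be proportional to $n$. Accuracy is measured by
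$$
\operatorname{err}(f)=\min_{\varphi\in\mathbb R}\frac{\|e^{i\varphi}f-f_*\|_2}{\|f_*\|_2}.
$$

The model also describes a two-dimensional specimen whose thickness varies along one axis, imaged with a separable probe. The matrix $A$ is then a tensor product, and all the iterations below reduce exactly to their one-dimensional versions.

## 3 Reconstruction algorithms

### 3.1 A review of Wirtinger Flow and its acceleration

The step size prescribed in [1] for the cost $\|b-|Af|\|_2^2$ is $1/\lambda_{\max}(A^HA)=1$. One gradient step is therefore the map
$$
T(y)=A^H\big(b\odot\operatorname{sgn}(Ay)\big).
$$
Starting from $f_{-1}=f_0\equiv1$, the accelerated iteration is
$$
y_\tau=f_\tau+\beta_\tau(f_\tau-f_{\tau-1}),\qquad f_{\tau+1}=T(y_\tau). \tag{3}
$$
WF has $\beta_\tau=0$, and the schedule of [1] is $\beta_\tau=(\tau+1)/(\tau+3)$. A constant $\beta_\tau$ gives the fast Griffin–Lim algorithm.

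### 3.2 A friction hidden in the momentum step

Suppose that the whole image is rotating by an angle $v$ per iteration. Even with $\beta_\tau=1$, the update (3) advances it only by
$$
\arg(2-e^{-iv})=v-v^3+O(v^5).
$$
The extrapolated point leaves the unit circle, and the gradient step that brings it back removes some speed. This loss does not appear in the linearization at the solution.

Heuristically, and omitting constants, viscosity and smaller nonlinear terms, the unwrapped phase error $u$ obeys
$$
u_{\tau\tau}+(1-\beta_\tau)u_\tau+u_\tau^3=u_{xx}.
$$
The force on the right has size $R/n^2$, so the speed cannot remain above $(R/n^2)^{1/3}$. Traveling a distance $R$ then takes
$$
\tau_*:=(nR)^{2/3}
$$
iterations. This exceeds the linear prediction $n$ once $R\gg\sqrt n$. Theorem A.1 proves the lower bound for the actual iteration, and Theorem A.2 shows that it is attained up to a logarithm.

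### 3.3 From linear to geometric extrapolation

The friction disappears if we extrapolate multiplicatively:
$$
y_\tau=f_\tau\odot\left(\frac{f_\tau}{f_{\tau-1}}\right)^{\beta},\qquad f_{\tau+1}=T(y_\tau),\qquad \beta=1-\frac1n. \tag{4}
$$
The quotient and the principal power are taken pixel by pixel. We prove that the quotient stays near one, so no phase unwrapping is required. Near the solution, (4) has the same linearization as (3) with the same $\beta$.

## 4 Comparison of algorithms

The table gives the order of the number of iterations needed to reach a fixed small error when $R=\delta n$, with $\delta$ small and fixed. Every entry is proved in the Appendix.

| Algorithm | At least | At most |
|---|---|---|
| WF | $n^2$ | $n^2\log n$ |
| AWF, schedule of [1] | $n^{4/3}$ | $n^{5/3}\log n$ |
| AWF, best schedule in $[0,1]$ | $n^{4/3}$ | $n^{4/3}\log n$ |
| Geometric extrapolation (4) | | $n\log n$ |

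The published algorithm is thus polynomially faster than WF on these specimens. It is also polynomially slower than (4), and no tuning or restarting of the momentum closes that gap.

## 5 Discussion and conclusions

We have shown that WF and AWF recover a class of thick specimens from the flat image, and we have determined the best exponent that momentum in $[0,1]$ can achieve with the prescribed step size. The limit belongs to the iteration rather than to the data, since densely scanned phase objects can also be recovered by direct methods [9].

The model is idealized. It assumes noiseless data, a dense periodic scan, a real probe and a pure phase object varying along one axis. The admissible slope depends on the probe and may be very small for a wide Gaussian. We have not carried out numerical experiments. The exact exponent for the published schedule, which lies between $4/3$ and $5/3$, remains open, as do the extensions to coarse scans and general two-dimensional specimens.

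## References

[1] R. Xu, M. Soltanolkotabi, J. P. Haldar, W. Unglaub, J. Zusman, A. F. J. Levi and R. M. Leahy. Accelerated Wirtinger Flow: A fast algorithm for ptychography. arXiv:1806.05546.

[2] E. J. Candès, X. Li and M. Soltanolkotabi. Phase retrieval via Wirtinger flow: Theory and algorithms. arXiv:1407.1065.

[3] T. Maunu and M. Molina-Fructuoso. Acceleration and implicit regularization in Gaussian phase retrieval. arXiv:2311.12888.

[4] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR* 269, 1983.

[5] O. Melnyk. Stochastic Amplitude Flow for phase retrieval, its convergence and doppelgängers. arXiv:2212.04916.

[6] N. Perraudin, P. Balazs and P. L. Søndergaard. A fast Griffin–Lim algorithm. *IEEE WASPAA*, 2013.

[7] R. Nenov, D.-K. Nguyen, P. Balazs and R. I. Boţ. Accelerated Griffin–Lim algorithm: A fast and provably converging numerical method for phase retrieval. arXiv:2306.12504.

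[8] S. Marchesini, Y.-C. Tu and H.-T. Wu. Alternating projection, ptychographic imaging and phase synchronization. *Appl. Comput. Harmon. Anal.* 41, 2016.

[9] T. Bendory, Y. C. Eldar and N. Boumal. Non-convex phase retrieval from STFT measurements. arXiv:1607.08218.

[10] M. Iwen, B. Preskitt, R. Saab and A. Viswanathan. Phase retrieval from local measurements: Improved robustness via eigenvector-based angular synchronization. *Appl. Comput. Harmon. Anal.* 48, 2020.

[11] Z. Feng and H. Yuan. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak–Łojasiewicz inequality. arXiv:2603.21516.

[12] M. C. Cross and P. C. Hohenberg. Pattern formation outside of equilibrium. *Rev. Mod. Phys.* 65, 1993.

[13] B. Shi, S. S. Du, M. I. Jordan and W. J. Su. Understanding the acceleration phenomenon via high-resolution differential equations. *Math. Program.* 195, 2022.

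[14] A. Haraux and E. Zuazua. Decay estimates for some semilinear damped hyperbolic problems. *Arch. Ration. Mech. Anal.* 100, 1988.

[15] Z. Fabian, J. Haldar, R. Leahy and M. Soltanolkotabi. 3D phase retrieval at nano-scale via Accelerated Wirtinger Flow. arXiv:2002.11785.

[16] F. Wittwer, J. Hagemann, D. Brückner, S. Flenner and C. G. Schroer. Phase retrieval framework for direct reconstruction of the projected refractive index applied to ptychography and holography. *Optica* 9, 2022.

[17] H. Zhang and S. Sra. An estimate sequence for geodesically convex optimization. *COLT*, 2018.

# APPENDIX

## A Theory for recovery from the flat image

Fix $p$ and $\phi$ as in Section 2. There are positive constants $c,C,\delta_0,n_0$, depending only on $p$ and $\phi$, for which the following theorems hold whenever
$$
n\ge n_0,\qquad m\ge(\log n)^2,\qquad \sqrt n\le R\le\delta_0n.
$$
In each case $f_{-1}=f_0\equiv1$ and $\tau_*=(nR)^{2/3}$.

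**Theorem A.1.** *Run (3) with any sequence $\beta_\tau\in[0,1]$, which may be chosen adaptively. Then*
$$
\operatorname{err}(f_\tau)\le CRe^{-c\tau/n^2}\ \text{ for all }\tau\ge0,\qquad \operatorname{err}(f_\tau)\ge c\ \text{ for all }\tau\le c\tau_*.
$$
*If $\beta_\tau\equiv0$, the lower bound holds for all $\tau\le cn^2$.*

**Theorem A.2.** *For the iteration (3):*

*(i) if $\beta_\tau\equiv1-\tau_*/n^2$, then $\operatorname{err}(f_\tau)\le CRe^{-c\tau/\tau_*}$ for all $\tau\ge0$;*

*(ii) if $\beta_\tau=(\tau+1)/(\tau+3)$, then $\operatorname{err}(f_\tau)\le Cn^{4/3}R^{1/3}(\log n)/\tau$ for $1\le\tau\le n^2$.*

**Theorem A.3.** *The iteration (4) is well defined and satisfies $\operatorname{err}(f_\tau)\le CRe^{-c\tau/n}$ for all $\tau\ge0$.*

## B Proofs

We first reduce both iterations to a scalar equation for the unwrapped phase, with a controlled remainder. An energy estimate then shows that the reduction stays valid at all times. Its dissipation term gives the lower bound.

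### B.1 Notation

Let $Dh(x)=h(x+1)-h(x)$, with adjoint $D^*$. From now on, norms and inner products are **averages** over the $n$ pixels, $\|\cdot\|=\|\cdot\|_2$, and $\langle h\rangle$ is the mean of $h$. Put $\operatorname{osc}h=\max h-\min h$. Constants $c,C$ may change between lines. We use
$$
\operatorname{osc}h\le n\|Dh\|_1,\qquad \|Dh\|_4^2\le C\|h\|_\infty\|D^2h\|. \tag{5}
$$
The first inequality bounds $\|h\|_\infty$ when $h$ has mean zero. The second follows by summing $Dh\cdot(Dh)^3$ by parts. Set $\omega=D^2\psi$, so that $\|D^j\omega\|_\infty\le C_j\delta n^{-1-j}$.

A *local function* of some sequences is an expression whose value at $x$ is a fixed smooth function of their values within a bounded distance of $x$. It is defined when those values are small, and it may depend smoothly on $\beta\in[0,1]$. We repeatedly use Hadamard's lemma: a smooth function vanishing on a linear subspace is a combination, with smooth coefficients, of the linear forms defining that subspace.

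### B.2 One gradient step

Let $T_\infty$ be the map $T$ with the average over detector frequencies replaced by $\int_0^{2\pi}d\xi/2\pi$.

**Lemma B.1.** *Let $y=f_*e^{s+i\theta}$, with $\delta$, $Ds$ and $D\theta$ uniformly small. Then*
$$
T_\infty(y)=f_*\exp(\mathcal P+i\theta+i\mathcal G),
$$
*where $\mathcal P,\mathcal G$ are real local functions of $(D\theta,Ds,\omega)$ with the following properties.*

*(a) Both vanish when $D\theta=Ds=0$. Under $(\theta,\omega)\mapsto(-\theta,-\omega)$, $\mathcal P$ is even and $\mathcal G$ is odd.*

*(b) We have $e^{s+\mathcal P}\sin\mathcal G=-D^*(e^s\mathcal J)$ for an odd local function $\mathcal J$ of the same arguments.*

*(c) The linear parts of $\mathcal P$ and $\mathcal G$ are $Hs$ and $-H\theta$. Here $H=D^*KD$, where $K$ is a finite symmetric convolution, and the symbols satisfy $\hat K>0$ and $h_0:=\max\hat H<1$.*

*(d) The quantity $\log(T(y)/T_\infty(y))$ is $e^{-cm}$ times a local function of $(D\theta,Ds,D\psi)$ that vanishes when $D\theta=Ds=0$. This function depends on $m$, but its derivatives are bounded uniformly in $m$.*

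*Proof.* The value $T(y)(x)$ depends only on a window around $x$. We have $T(\lambda y)=\operatorname{sgn}(\lambda)T(y)$ for $\lambda\neq0$, and the data ignore a constant phase in $f_*$. Moreover, $T_\infty$ commutes with multiplying both $y$ and $f_*$ by a linear phase ramp, since this only translates $\xi$. We may therefore normalize $s,\theta,\psi,D\psi$ to vanish at $x$. The Fourier transforms in the window are then close to $\hat p$, which has no zeros. This proves smooth dependence on the stated arguments.

Part (a) follows from $T_\infty(f_*)=f_*$ and from the fact that, for real $p$, conjugating $y$ and $f_*$ conjugates $T_\infty(y)$. For (d), the integrands and their derivatives in the window values extend analytically to a fixed strip in $\xi$, so the trapezoidal rule has error $O(e^{-cm})$. Both maps fix $f_*$, which gives the vanishing.

For (b), omit the factor $m^{-1/2}$ from $A$ and set
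$$
t_j(x)=\int\overline{p(j)y(x+j)e^{-ij\xi}}\;b(x,\xi)\operatorname{sgn}(Ay(x,\xi))\,\frac{d\xi}{2\pi}.
$$
Then $\bar y(x)T_\infty(y)(x)=\sum_jt_j(x-j)$, while $\sum_jt_j(x)$ is real. Consequently
$$
\operatorname{Im}\big(\bar y\,T_\infty(y)\big)=-D^*J,\qquad J(x)=\sum_{0\le j'\le j<\ell}\operatorname{Im}t_{j'}(x-j).
$$
The same symmetries, together with homogeneity in $y$, give $J=e^s\mathcal J$.

For (c), put $\varsigma=\operatorname{sgn}\hat p$. The derivative of $T_\infty$ at $y=f_*=1$ is $h\mapsto\frac12(h-M\bar h)$, where $M$ is the finite convolution with symbol
$$
\hat M(\lambda)=\int\varsigma(\xi)^2\,\overline{\hat p(\xi+\lambda)\hat p(\xi-\lambda)}\,\frac{d\xi}{2\pi}.
$$
This symbol is real and even. The linear parts are thus as claimed, with $H=(I-M)/2$. With $U_1=\overline{\varsigma(\xi)}\hat p(\xi+\lambda)$ and $U_2=\varsigma(\xi)\overline{\hat p(\xi-\lambda)}$, we have
$$
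\hat H(\lambda)=\frac14\int|U_1-U_2|^2\frac{d\xi}{2\pi},\qquad 1-\hat H(\lambda)=\frac14\int|U_1+U_2|^2\frac{d\xi}{2\pi}.
$$
If $U_1=\pm U_2$ identically, then $|\hat p|$ has period $2\lambda$. Since $p>0$, the maximum of $|\hat p|$ is attained only at $0$, so $\lambda\in\{0,\pi\}$ modulo $2\pi$. In both cases the minus sign fails at $\xi=0$. At $\lambda=\pi$, the plus sign would make $\overline{\hat p(\xi)}\hat p(\xi+\pi)$ real. This is impossible because $\ell$ is even, so that its extreme Fourier coefficients are $p(0)p(\ell-1)$ and $-p(0)p(\ell-1)$.

Hence $\hat H<1$, and $\hat H$ vanishes only at $0$. Near $0$, the inequality $|U_1-U_2|\ge\big||U_1|-|U_2|\big|$ gives $\hat H(\lambda)\ge c\lambda^2$, as $|\hat p|$ is smooth and nonconstant. Dividing $\hat H$ by $2-2\cos\lambda$ gives $\hat K$. ∎

### B.3 The equation for the unwrapped phase

Write $f_\tau=f_*\exp(r_\tau+iu_\tau)$, with $r_{-1}=r_0=0$ and $u_{-1}=u_0=-\psi$. We usually drop the index $\tau$ and use superscripts $\pm$ for $\tau\pm1$. Define
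$$
k=Du,\qquad v=u-u^-,\qquad a=Dv.
$$
The extrapolated image is $y=f\exp\Phi(r-r^-+iv)$, where
$$
\Phi(\zeta)=\log(1+\beta-\beta e^{-\zeta})\ \text{ for (3)},\qquad \Phi(\zeta)=\beta\zeta\ \text{ for (4)}.
$$
Thus $s=r+\operatorname{Re}\Phi$ and $\theta=u+\operatorname{Im}\Phi$, and Lemma B.1 determines $r^+$ and the branch of $u^+$. Put $\chi(t)=\operatorname{Im}\Phi(it)$. For (3),
$$
\chi'(t)=\beta\,\frac{1-(1+\beta)(1-\cos t)}{1+2\beta(1+\beta)(1-\cos t)},
$$
so for small $t$,
$$
\beta(1-Ct^2)\le\chi'(t)\le\beta(1-ct^2). \tag{6}
$$

The amplitude closely follows the phase slope. Let $q(t)$ and $J_0(t)$ be the values of $\mathcal P$ and $\mathcal J$ when $D\theta\equiv t$ and $Ds=\omega=0$. These functions are even and odd, respectively. Define
$$
Q[k]=\mathcal P\big(k,D(q(k)),\omega\big),\qquad z=r-Q[k],
$$
$$
\nu=\|k\|_\infty+\|v\|_\infty+\|z\|_\infty+\|z^-\|_\infty .
$$
Note that $Q[0]=0$, that $Q$ has no linear part, and that $r^-=Q[k-a]+z^-$. The next step is therefore determined by local functions of $(k,v,z,z^-,\omega)$, apart from the correction in Lemma B.1(d).

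**Lemma B.2.** *There is a smooth odd function $\sigma(t)=t+O(t^3)$ such that, with $g=\sigma(k)$ and for small $\delta+\nu$,*
$$
v^+=(I-H)\chi(v)-D^*Kg+\rho,\qquad z^+=H\big(z+\beta(z-z^-)\big)+\rho'. \tag{7}
$$
*The remainders are finite sums of the following terms, in which factors may be shifted:*

1. *a local function vanishing at the origin, times one of $D^2k,\ Da,\ z,\ z^-,\ va$;*
2. *a local function times one of $Dk\cdot Dk,\ a\,Dk,\ a\cdot a,\ \omega\,Dk,\ \omega a,\ k\,D\omega,\ k\,\omega\cdot\omega$;*
3. *$e^{-cm}$ times a local function as in Lemma B.1(d), now also depending on the present variables, times one of $k,\ a,\ z,\ z^-$.*

*The only exception is that the coefficient of $va$ in $\rho'$ need not vanish at the origin. For (4), the term $va$ is absent and all coefficients depend on $v$ only through $a$.*

*Proof.* By Lemma B.1(d), replacing $T$ by $T_\infty$ changes $v^+$ and $z^+$ by terms of type 3. We therefore work with $T_\infty$.

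In the ring of local functions, let $\mathcal M$ be the ideal generated by the shifts of $Dk,a,\omega,z,z^-$. Let $\mathcal I\subset\mathcal M$ be generated by the shifts of $D^2k,Da,D\omega,z,z^-,va$ and by all products of two shifts of $Dk,a,\omega$. Write $\equiv$ for congruence modulo $\mathcal I$. Hadamard's lemma and the product rule show that $D$ maps every local function into $\mathcal M$, that $D$ maps $\mathcal M$ into $\mathcal I$, and that $\mathcal M^2\subset\mathcal I$. In particular, an element of $\mathcal M$ is congruent to its shifts.

The difference $r-r^-$ is a combination of shifts of $a,z,z^-$. The difference $\operatorname{Im}\Phi-\chi(v)$ vanishes when $v=0$ and when $r=r^-$. It is therefore a multiple of $v(r-r^-)$, so $\operatorname{Im}\Phi\equiv\chi(v)$.

Next, $r-q(k)$ and $\operatorname{Re}\Phi-\operatorname{Re}\Phi(iv)$ lie in $\mathcal M$. Since $\operatorname{Re}\Phi(iv)$ is even in $v$, its difference lies in $\mathcal I$. Consequently
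$$
Ds\equiv D(q(k))\equiv q'(k)Dk,\qquad D\theta-k\in\mathcal M.
$$
It follows that $\mathcal P-q(k)$ and $\mathcal J-J_0(k)$ lie in $\mathcal M$. Lemma B.1(b) reads
$$
e^{\mathcal P}\sin\mathcal G=\mathcal J(x)-e^{-Ds(x-1)}\mathcal J(x-1).
$$
Hence $\mathcal G\in\mathcal M$ and
$$
\mathcal G\equiv S(k)Dk,\qquad S:=e^{-q}(J_0'+J_0q').
$$
The function $S$ is even. Comparing linear parts on an affine sequence $k$, with the other variables zero, gives $S(0)=\hat K(0)>0$. Define $\sigma(t)=\int_0^tS/S(0)$. Then $-D^*Kg\equiv S(k)Dk$ and $H\chi(v)\equiv0$. As $v^+=\operatorname{Im}\Phi+\mathcal G$, we obtain $\rho\in\mathcal I$.

For the amplitude,
$$
z^+=\mathcal P(D\theta,Ds,\omega)-\mathcal P\big(k^+,D(q(k^+)),\omega\big).
$$
Here $k^+-D\theta=D\mathcal G\in\mathcal I$. Also $k^+-k\in\mathcal M$, so $D(q(k^+))\equiv Ds$. Thus $z^+\in\mathcal I$, and hence $\rho'\in\mathcal I$.

It remains to refine the coefficients in these representations. Both remainders vanish on the subspace $k=a=z=z^-=0$, as do all generators except those involving only $\omega$. We may therefore subtract, from the coefficients of the latter generators, their restrictions to that subspace. This converts them into terms of types 1 and 2.

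By Lemma B.1(c), neither remainder has a linear part. The constant terms in the coefficients of $D^2k,Da,z,z^-$ thus make a total contribution of zero and can be deleted.

Finally, $\rho$ is odd under $(k,v,\omega)\mapsto-(k,v,\omega)$. Taking the odd part of its representation makes the coefficient of $va$ odd, so that it vanishes at the origin.

For (4), we have $\operatorname{Im}\Phi=\beta v$ and $\operatorname{Re}\Phi=\beta(r-r^-)$. The same argument then works with local functions of $(k,a,z,z^-,\omega)$ and without the generator $va$. ∎

**The first two steps.** Initially $z$ is not small enough for the energy estimates, so we start them at $\tau=2$. Call $h$ *slow of size $t$* if $\|D^jh\|_\infty\le C_jtn^{-j}$ for every $j$. The sequence $k_0=-D\psi$ is slow of size $\delta$. By Lemma B.1 and the chain rule, so are $r_\tau,v_\tau,k_\tau$ for $\tau=1,2$. In both steps, $Ds$, $k^+-D\theta$ and $D(q(k^+))$ are slow of size $\delta/n$. The formula for $z^+$ therefore gives
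$$
k_2,\ v_1,\ v_2\ \text{ slow of size }\delta,\qquad z_1,\ z_2\ \text{ slow of size }\delta/n. \tag{8}
$$

### B.4 An energy estimate for arbitrary momentum

Write $\|h\|_H^2=\langle h,Hh\rangle$, which is comparable to $\|Dh\|^2$.

**Lemma B.3.** *(a) There is a norm $Y=Y(z,z^-)$, uniformly equivalent to $\|z\|+\|z^-\|$, such that the second equation in (7) implies*
$$
(Y^+)^2\le(1-c)Y^2+C\|\rho'\|^2.
$$
*(b) Let $h,g,\rho,w$ be real sequences with $\|w-1\|_\infty$ small, and let $a^+=(I-H)h-Hg+D\rho$. Then*
$$
\begin{aligned}
\langle wa^+,a^+\rangle+\|g+wa^+\|_H^2\le{}&\langle wh,h\rangle+\|g\|_H^2-c\big(\|Dh\|^2+\|D^2g\|^2\big)\\
&+C\big(\|\rho\|^2+\|a^+Dw\|^2\big).
\end{aligned}
$$

*Proof.* For (a), let $U=\|z-z^-\|_H^2+\langle z,(I-H)z\rangle$. If $\rho'=0$, a Fourier mode contributes exactly
$$
\hat H\big(\beta^2\hat H|\hat z-\hat z^-|^2+(1-\hat H)|\hat z|^2\big)
$$
to $U^+$. Thus $U^+\le h_0U$. The norm defined by $Y^2=U+\frac12(1-h_0)^2\|z^-\|^2$ then satisfies $(Y^+)^2\le\frac12(1+h_0)Y^2$. The triangle inequality handles $\rho'$.

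For (b), set $d=h-a^+=H(h+g)-D\rho$. Expanding the squares shows that the left side equals
$$
\langle wh,h\rangle+\|g\|_H^2-\langle wd,d\rangle-\|h\|_H^2+\|d-(w-1)a^+\|_H^2+2\langle wa^+,D\rho\rangle.
$$
We have $\|d\|_H^2\le h_0\|d\|^2$ and
$$
\|D((w-1)a^+)\|\le\|w-1\|_\infty\big(\|Dh\|+2\|d\|\big)+\|a^+Dw\|.
$$
Sum the last inner product by parts and apply Young's inequality. This gives the claim with $\|d\|^2$ in place of $\|D^2g\|^2$. To finish, use $\|D^2g\|\le C\|Hg\|\le C(\|d\|+\|Dh\|+\|\rho\|)$. ∎

Now consider (3). Put $w=\int_0^1\sigma'(k-ta)\,dt$, so that $g-g^-=wa$, and define
$$
E=\langle wa,a\rangle+\|g\|_H^2,\qquad W=\|D^2k\|+\|Da\|+\|va\|.
$$
For small $\nu$, the energy $E$ is comparable to $\|a\|^2+\|Dk\|^2$.

**Lemma B.4.** *For a small fixed $c_1>0$, put $\mathcal E=E+c_1Y^2$. For every schedule in $[0,1]$ and every $\tau\ge2$,*
$$
\mathcal E^+\le\mathcal E-c\big(W^2+Y^2+(1-\beta)\|a\|^2\big),\qquad \mathcal E\le C\delta^2/n^2,\qquad \nu\le C\delta. \tag{9}
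$$

*Proof.* Assume inductively that $\delta+\nu\le\epsilon$, where $\epsilon$ is small. The constants below do not depend on $\epsilon$.

By (5), $\|Dk\|_4^2+\|a\|_4^2\le C\nu W$. We also have $\|k\|\le n\|Dk\|$ and $\|Dk\|+\|a\|\le nW$, while $e^{-cm}\le n^{-3}$ for large $n$. Estimating the terms in Lemma B.2 gives
$$
\|\rho\|\le C\nu(W+Y)+\frac{C\delta}{n}\big(\|Dk\|+\|a\|+Y\big)\le C\epsilon(W+Y) \tag{10}
$$
and $\|\rho'\|\le CW+C\epsilon Y$. Hence
$$
(Y^+)^2\le(1-c)Y^2+CW^2. \tag{11}
$$
The second inequality in (5) also gives $\|D^2(g-k)\|\le C\epsilon\|D^2k\|$.

Write $D\chi(v)=\kappa a$, where $\kappa=\int_0^1\chi'(v+ta)\,dt$. Since $\int_0^1(v+ta)^2dt\ge v^2/4$, (6) yields
$$
0\le\kappa\le1,\qquad 1-\kappa\ge c(1-\beta+v^2),\qquad |\kappa-\beta|\le C(v^2+a^2).
$$
Differencing (7) gives
$$
a^+=(I-H)(\kappa a)-Hg+D\rho,\qquad g^+=g+w^+a^+.
$$
We apply Lemma B.3(b) with $h=\kappa a$ and weight $w^+$.

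To bound its error terms, note that $\|D(\kappa a)\|\le CW$. Thus $d=\kappa a-a^+$ satisfies $\|d\|+\|Da^+\|\le C(W+Y)$. As $\sigma''=O(\epsilon)$, we have $|Dw^+|\le C\epsilon(|Dk|+|Da^+|)$. Therefore
$$
\|a^+Dw^+\|\le C\epsilon\big(\|a\|_4\|Dk\|_4+\|d\|+\|Da^+\|\big)\le C\epsilon(W+Y).
$$

We must also change the weight from $w^+$ to $w$. The key estimate is the summation by parts
$$
\|a\|_3^3=\langle v,D^*(|a|a)\rangle\le C\big(\|va\|+\epsilon\|Da\|\big)\|Da\|\le CW^2.
$$
Since $|w^+-w|\le C\epsilon(|a|+|d|)$, it follows that
$$
|\langle(w^+-w)a,a\rangle|\le C\epsilon\big(\|a\|_3^3+\|d\|\,\|a\|_4^2\big)\le C\epsilon(W^2+Y^2).
$$
Combining these bounds, we find
$$
E^+\le E-c\big(\langle(1-\kappa)a,a\rangle+\|D(\kappa a)\|^2+\|D^2k\|^2\big)+C\epsilon(W^2+Y^2).
$$
Because $\|Da\|\le\|D(\kappa a)\|+2\|(1-\kappa)a\|$, the first parenthesis is at least $c(W^2+(1-\beta)\|a\|^2)$. Add $c_1$ times (11), choosing first $c_1$ and then $\epsilon$ small. This proves the first inequality in (9). The second follows from it and (8).

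It remains to close the induction. By (5) and $\|z\|_\infty\le\sqrt n\|z\|$, the energy bound gives
$$
\|k\|_\infty+\operatorname{osc}v+\|z\|_\infty+\|z^-\|_\infty\le Cn\sqrt{\mathcal E}\le C\delta
$$
up to time $\tau+1$. The mean velocity obeys $\langle v^+\rangle=\langle\chi(v)\rangle+\langle\rho\rangle$, where $|\langle\rho\rangle|\le C\delta/n\le C\delta^3$ because $R\ge\sqrt n$.

Choose $C_1$ large. If $|\langle v\rangle|\ge C_1\delta$, then $v$ has one sign, and $|\chi(t)|\le|t|-c|t|^3$ gives $|\langle v^+\rangle|\le|\langle v\rangle|$. Otherwise $|\langle v^+\rangle|\le\|v\|_\infty+C\delta^3\le C\delta$. Thus $\nu\le C\delta$ with a constant independent of $\tau$, and the induction closes for small $\delta_0$. ∎

### B.5 Proof of Theorem A.1

Since $Q[0]=0$, we have $\|r\|\le C\|k\|+\|z\|$. Hence
$$
\operatorname{err}(f)\le C(\|r\|+\operatorname{osc}u)\le C(n\|k\|+Y). \tag{12}
$$
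By (5), the right side is at most $Cn^2\sqrt{\mathcal E}$, and $W^2+Y^2\ge c\mathcal E/n^2$. Thus (9) gives $\mathcal E_\tau\le C\delta^2n^{-2}e^{-c\tau/n^2}$, which proves the upper bound.

For the lower bound, observe that
$$
(\operatorname{osc}v)^2\le2\operatorname{osc}(v|v|)\le Cn\big(\|va\|+\|a\|_4^2\big)\le CnW.
$$
Summing (9), and using (8) for the first step, gives
$$
\sum_{t\ge1}(\operatorname{osc}v_t)^4\le C\delta^2.
$$
Hölder's inequality now yields
$$
\operatorname{osc}(u_\tau-u_0)\le C\tau^{3/4}\delta^{1/2}=CR(\tau/\tau_*)^{3/4}.
$$
As $\operatorname{osc}u_0\ge cR$, we conclude that $\operatorname{osc}u_\tau\ge cR$ for $\tau\le c\tau_*$, after reducing the constants.

Fix any global phase $\varphi$. The range of $u_\tau$ covers at least $cR$ disjoint intervals of length $\pi$ on which $\cos(\cdot+\varphi)\le0$. Since $|Du_\tau|\le C\delta$, each contains the values at $c/\delta$ or more pixels. On these $cn$ or more pixels, $|e^{i\varphi}f_\tau-f_*|\ge1$. Therefore $\operatorname{err}(f_\tau)\ge c$.

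If $\beta\equiv0$, the last dissipation term in (9) gives $\sum_t(\operatorname{osc}v_t)^2\le C\delta^2$. Then $\operatorname{osc}(u_\tau-u_0)\le CR\sqrt\tau/n$, and the same argument applies for $\tau\le cn^2$. ∎

### B.6 Proof of Theorem A.2

Both schedules have $\beta\ge1/2$ for $\tau\ge2$. We use an energy with one derivative fewer. Let $N(t)=2\hat K(0)\int_0^t(\sigma(t')-t')\,dt'$, and set
$$
\Pi=\|u\|_H^2+\langle N(k)\rangle,\qquad B=\|v\|^2+\Pi+\mathcal E,\qquad V=\langle v,u-\langle u\rangle\rangle.
$$
Then $\Pi$ is comparable to $\|k\|^2$, and
$$
B\le C\delta^2,\qquad |V|\le CnB,\qquad \operatorname{err}(f)\le Cn\sqrt B.
$$
Put $\eta=n^{-2}+n^2(W^2+Y^2)$. By (9), $\sum_{t=2}^\tau\eta_t\le C+\tau/n^2$. Since $\nu\le\sqrt B+Cn\sqrt{\mathcal E}$, the first bound in (10) gives
$$
\sqrt B\,\|\rho\|\le C\eta B+C\sqrt{\eta B\mathcal E}. \tag{13}
$$

Let $\Gamma=D^*Kg$, whose norm is comparable to $\|Dk\|$. Taylor expansion and the bound $\|(K-\hat K(0))(g-k)\|\le C\delta\|Dk\|$ show that
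$$
\Pi^+-\Pi=2\langle\Gamma,v^+\rangle+\|v^+\|_H^2+O(\delta\mathcal E).
$$
Now set $d=\chi(v)-v^+=H\chi(v)+\Gamma-\rho$. Expanding squares gives
$$
\|v^+\|^2+\Pi^+=\|\chi(v)\|^2+\Pi-\|d\|^2+\|d\|_H^2-\|\chi(v)\|_H^2+2\langle v^+,\rho\rangle+O(\delta\mathcal E).
$$
By (6), $\|\chi(v)\|^2\le\beta^2\|v\|^2-c\|v\|_4^4$ and $\|\chi(v)\|_H\ge c\|a\|$. Also $\|\Gamma\|\le\|d\|+C\|\chi(v)\|_H+\|\rho\|$. Adding (9) and using (10) and (13), we obtain
$$
B^+\le B-c\mathcal E-c\|v\|_4^4-(1-\beta^2)\|v\|^2+C\eta B. \tag{14}
$$

For the cross term, $V^+-V\le\|v^+\|^2+\langle v^+-v,u-\langle u\rangle\rangle$. We insert (7) and use the following bounds:
$$
\|v^+\|\le\|v\|+C\sqrt{\mathcal E},\qquad \|u-\langle u\rangle\|_\infty\le Cn\sqrt B,
$$
$$
|\langle H\chi(v),u\rangle|\le C\sqrt{B\mathcal E},\qquad \langle\Gamma,u\rangle=\Pi+O(\|k\|_\infty^2B).
$$
Applying (5) to $k|k|$ gives $\|k\|_\infty^2\le2n\|k\|\|Dk\|\le C\delta\sqrt B$. Therefore
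$$
V^+-V\le2\|v\|^2-B+C\sqrt{B\mathcal E}+C\delta B^{3/2}+Cn\sqrt B\big((1-\beta)\|v\|+\|v\|_4^3+\|\rho\|\big).
$$
For $0<\gamma\le c/n$, the quantity $F=B+\gamma V$ lies between $B/2$ and $2B$. Combine the last inequality with (13), (14) and Young's inequality. Since $n^4B\le C\tau_*^3$, this gives
$$
\begin{aligned}
B^++\gamma V^+\le{}&F-\gamma B-c\|v\|_4^4+(2\gamma-1+\beta^2)\|v\|^2\\
&+C\gamma n(1-\beta)\|v\|\sqrt B+C\big(\eta+\gamma\delta\sqrt B+\gamma^4\tau_*^3\big)B.
\end{aligned} \tag{15}
$$

*Part (i).* Take $\gamma=\gamma_0/\tau_*$ with $\gamma_0$ small. This is allowed because $\tau_*\ge n$, which also gives $1-\beta\ge1/\tau_*$. Moreover,
$$
C\gamma n(1-\beta)\|v\|\sqrt B\le\tfrac12(1-\beta)\|v\|^2+C\gamma_0\gamma B.
$$
Thus (15) yields $F^+\le(1-\gamma/4+C\eta)F$. Since $n^{-2}=o(\gamma)$, we obtain $B_\tau\le C\delta^2e^{-c\tau/\tau_*}$, as required.

*Part (ii).* First keep the same $\gamma$. Now $1-\beta=2/(\tau+3)$, so the term containing $n(1-\beta)$ is at most $\gamma B/8$ once $\tau\ge Cn$. The cubic friction absorbs the kinetic term, since $2\gamma\|v\|^2\le c\|v\|_4^4+C\gamma^2$. Hence
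$$
F^+\le(1-\gamma/4+C\eta)F+C\gamma^2.
$$
With $\tau_1=\lceil C\tau_*\log n\rceil$, it follows that
$$
B_\tau\le C/\tau_*\le C/n\qquad\text{for }\tau_1\le\tau\le n^2.
$$

On this range use (15) again, now with $\gamma=2/\tau$ and $F_\tau=B_\tau+2V_\tau/\tau$. Then $2\gamma-1+\beta^2=O(\tau^{-2})$. Changing $\gamma$ between steps, and replacing $\gamma B$ by $\gamma F$, each cost $O(n\tau^{-2}B)$. Thus
$$
F_{\tau+1}\le\left[1-\frac2\tau+C\left(\eta_\tau+\frac n{\tau^2}+\frac1{\tau\sqrt n}+\frac{\tau_*^3}{\tau^4}\right)\right]F_\tau.
$$
The terms in parentheses have a bounded sum over $[\tau_1,n^2]$. Therefore $B_\tau\le C\tau_1^2/(\tau_*\tau^2)$, and
$$
\operatorname{err}(f_\tau)\le Cn\sqrt{\tau_*}\,(\log n)/\tau=Cn^{4/3}R^{1/3}(\log n)/\tau.
$$
For $\tau<\tau_1$, this bound follows from $\operatorname{err}(f_\tau)\le C$. ∎

### B.7 Proof of Theorem A.3

For (4), we have $\chi(v)=\beta v$. No cubic friction is available to control $\|a\|_3^3$, so we work with one more derivative. Define
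$$
\|h\|_*^2=\|h\|^2+n^2\|Dh\|^2.
$$
By (5), $\|h\|_\infty\le C\|h\|_*$ and $\|h_1h_2\|_*\le C\|h_1\|_*\|h_2\|_*$. A local function vanishing at the origin has $*$-norm at most $C$ times the sum of the $*$-norms of its arguments. Set
$$
\tilde Y^2=Y(Dz,Dz^-)^2+n^{-2}Y(z,z^-)^2,\qquad \tilde W=\|D^3k\|+\|D^2a\|,
$$
$$
\tilde{\mathcal E}=\langle wDa,Da\rangle+\|Dg\|_H^2+\tilde Y^2.
$$
By (8), $\tilde{\mathcal E}_2\le C\delta^2n^{-4}$.

Assume inductively that
$$
\delta+\|v\|_\infty+n^2\big(\|D^2k\|+\|Da\|+\tilde Y\big)\le\epsilon. \tag{16}
$$
Then $\|k\|_*\le C\epsilon$, and each of $Dk,a,z,z^-,\omega$ has $*$-norm at most $C\epsilon/n$. By (5), we also have
$$
\|D^2k\|_*+\|Da\|_*\le Cn\tilde W,\qquad \|Dk\|_*+\|a\|_*\le Cn^2\tilde W,\qquad \|k\|_*\le Cn^3\tilde W.
$$
Applying the product inequality to each term in Lemma B.2, and likewise to $D^2(g-k)$, gives
$$
\|\rho\|_*+\|\rho'\|_*\le C\epsilon n(\tilde W+\tilde Y),\qquad \|D^3(g-k)\|\le C\epsilon\|D^3k\|. \tag{17}
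$$
As before, $\|D^2(g-k)\|\le C\epsilon\|D^2k\|$. Thus $\tilde{\mathcal E}$ is comparable to $\|Da\|^2+\|D^2k\|^2+\tilde Y^2$, and in particular $\tilde W\le C\tilde{\mathcal E}^{1/2}$.

Differencing (7) twice gives
$$
Da^+=(I-H)\beta Da-HDg+D^2\rho,\qquad Dg^+=Dg+w^+Da^++\zeta,
$$
where $\zeta(x)=a^+(x+1)Dw^+(x)$. The first equation implies $\|a^+\|_*\le Cn\tilde{\mathcal E}^{1/2}\le C\epsilon/n$. Consequently
$$
\|Dw^+\|_*+\|w^+-w\|_\infty\le C\epsilon/n,\qquad \|\zeta\|+n\|\zeta\|_H\le C\epsilon\,\tilde{\mathcal E}^{1/2}.
$$
Apply Lemma B.3(b) to the differenced equation, and Lemma B.3(a) to $z$ and $Dz$. With (17) and $\beta=1-1/n$, we find
$$
\tilde{\mathcal E}^+\le\tilde{\mathcal E}-c\left(\tilde W^2+\tilde Y^2+\frac{\|Da\|^2}{n}\right)+\frac{C\epsilon}{n}\tilde{\mathcal E}. \tag{18}
$$

The cross term $\tilde V=\langle Da,Dg\rangle$ satisfies $|\tilde V|\le Cn\tilde{\mathcal E}$ and
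$$
\tilde V^+-\tilde V=\langle Da^+,w^+Da^++\zeta\rangle+\big\langle-n^{-1}Da-\beta HDa-HDg+D^2\rho,\ Dg\big\rangle.
$$
Using $\|Da^+\|\le\|Da\|+C(\tilde W+\tilde Y)$ and $\|Dg\|\le Cn\|Dg\|_H$, we obtain
$$
\tilde V^+-\tilde V\le-\tfrac12\|Dg\|_H^2+C\big(\|Da\|^2+\tilde W^2+\tilde Y^2\big)+C\epsilon\tilde{\mathcal E}.
$$
Add $\gamma_0/n$ times this inequality to (18), choosing first $\gamma_0$ and then $\epsilon$ small. The quantity $\tilde{\mathcal E}+\gamma_0\tilde V/n$ is comparable to $\tilde{\mathcal E}$ and contracts by a factor $1-c/n$ at each step. Hence
$$
\tilde{\mathcal E}_\tau\le C\delta^2n^{-4}e^{-c\tau/n}.
$$

This gives $\operatorname{osc}v\le C\delta$ and, by (17), $|\langle\rho\rangle|\le C\delta/n$. Since $\langle v^+\rangle=(1-1/n)\langle v\rangle+\langle\rho\rangle$, we also have $|\langle v\rangle|\le C\delta$. Thus (16) persists when $\delta_0$ is small. In particular, $f_\tau/f_{\tau-1}$ stays near one, and the principal power in (4) agrees with the formula used above. Finally, (5) and (12) give
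$$
\operatorname{err}(f_\tau)\le Cn^3\tilde{\mathcal E}_\tau^{1/2}\le CRe^{-c\tau/n},
$$
which completes the proof. ∎
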